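# Minimum distance estimation of the Cox regression parameter: automatic robustness for every design and every censoring distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a minimum distance estimator of the Cox regression parameter and prove a finite-sample oracle inequality for it. The constants are absolute, the distribution of the data is arbitrary, and an adversary may replace observations. Let $p$ be the number of predictors and $K$ a bound on the range of the log relative risk. At each Cox distribution, the error is at most twice the two-point lower bound, once the contamination level is multiplied by a constant and the sample size is divided by a factor of order $(p+K+\log n)\log n$. The term $K$ cannot be removed from the accompanying risk bound. On clean data, the estimator equals the partial likelihood estimator with probability tending to one.

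## 1 Introduction

The exponential distribution is the starting point of survival analysis. When its rate depends on a predictor $x$ through $e^{\beta'x}$, one obtains the simplest regression model for lifetimes. Kim (2023) estimated $\beta$ in this model by the minimum distance (MD) method of Koul (2002), and studied the asymptotic normality and the influence function of the estimator. That work treats uncensored data, singles out the choice of weights in the distance as the key to good performance, and leaves the removal of the constant rate assumption for future research.

Removing that assumption leads to the model of Cox (1972), in which both the baseline hazard and the dependence of censoring on the predictors are unknown. The partial likelihood estimator is efficient in this model, but its influence function is unbounded (Reid and Crépeau, 1985). How much contamination can be tolerated depends strongly on the study. One percent of wrong records may be harmless in a balanced trial, and may erase all information when events are rare or hazard ratios are large.

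It is therefore natural to ask whether one estimator can be about as robust and as accurate as each study permits, without being told the design, the censoring, the baseline or the amount of contamination. We show that an MD estimator can. The main result is Theorem 2.1. Theorem 2.2 gives a total variation version without a tuning parameter, Theorem 2.3 gives full efficiency, and Theorems 2.4 and 3.1 give lower bounds.

## 2 Minimum distance estimation

### 2.1 Literature review

Beran (1977) showed that a minimum Hellinger distance estimator can be both efficient and robust. Donoho and Liu (1988) showed that MD functionals are automatically robust: at each point of the model, their bias is close to the least possible. Finite-sample counterparts were obtained in total variation by Yatracos (1985) and Baraud (2021), and in Hellinger distance by Baraud, Birgé and Sart (2017). The principle of minimizing a weakened total variation distance is developed by Zhu, Jiao and Steinhardt (2022).

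The result closest to ours is that of Baraud and Chen (2020). For uncensored exponential regression with any design and a fraction $\epsilon$ of outliers, they bound the squared Hellinger loss by a multiple of $\epsilon+p\log n/n$. In a regular design, this bounds the effect of the outliers on the coefficient by $\sqrt\epsilon$, whereas the optimal order is $\epsilon$. Results of this kind estimate a whole conditional distribution in a strong metric. That is impossible with an arbitrary baseline hazard, even when $\beta=0$.

For the Cox model, Bednarski (1993) and Sasieni (1993) introduced weighted estimating equations and studied them asymptotically near the model. Farcomeni and Viviani (2011) used trimming, and Ghosh and Basu (2018) used a divergence with a parametric baseline. We know of no earlier bound for the Cox coefficient under contamination whose constants are free of the design and the censoring. Attaining the two-point bound at each distribution has recently been studied for uncontaminated location models by Compton and Valiant (2025) and Wang and Gao (2026).

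Our construction borrows three ideas. Suprema of weighted martingale residuals were used for model checking by Lin, Wei and Ying (1993). Downweighting subjects with a large fitted cumulative hazard goes back to Bednarski (1993). Keeping the likelihood estimator when a robust criterion accepts it is in the spirit of Maronna and Yohai (2013). The main new step is Lemma 2.3.

### 2.2 The distance function

An observation is $Z=(X,Y,\Delta)\in\mathbb R^p\times[0,\infty)\times\{0,1\}$. A *baseline* is a continuous increasing bijection of $[0,\infty)$. Let $\Gamma$ be any joint law of the predictor $X$ and a censoring time $U\in[0,\infty]$. For a baseline $\Lambda$, let
$$\mathbb P(T>t\mid X,U)=\exp\{-e^{\beta'X}\Lambda(t)\},\qquad Y=T\wedge U,\qquad \Delta=\mathrm I(T\le U).$$
The resulting law $P=P_{\beta,\Lambda,\Gamma}$ of $Z$ is called a *Cox law*. We write $\mu$ for the law of $X$ and $G(t\mid x)=\mathbb P(U>t\mid X=x)$.

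Let $\mathrm{TV}$ denote the total variation distance and $\mathrm H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm H^2\le\mathrm{TV}\le\sqrt2\,\mathrm H$. We write $Pf=\int f\,dP$. The letter $C$ denotes absolute constants.

The data arise as follows. First, $n\ge16$ independent observations are drawn from an arbitrary law $Q$, with empirical measure $Q_n$. An adversary then inspects them and replaces at most $k$ of them. We see only the result, whose empirical measure is $P_n$.

Fix $1\le K\le n$. For a Cox law $P$, put
$$\epsilon=\mathrm{TV}(Q,P)+\frac kn,\qquad e_K(P)=\min_{c\in\mathbb R}P\big(\beta'X\notin[c,c+K]\big),\qquad \eta=\epsilon+e_K(P).$$
None of these three quantities is used by the estimator. With the absolute constant $c_0\ge1$ of Lemma 2.1, put
$$d=(p+K+\log n)\log n,\qquad \delta=c_0d/n,\qquad J=\lceil 2K+2\log n\rceil+2 .$$

A *candidate* is a triple $\gamma=(b_0,b,A)$, where $b_0\in\mathbb R$, $b\in\mathbb R^p$ and $A$ is a baseline. Define
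$$\ell(x)=b_0+b'x,\quad w=e^{\ell},\quad F_\gamma(t\mid x)=1-e^{-w(x)A(t)},\quad \mathcal X_\gamma=\{x:0\le\ell(x)\le K\}.$$
Let $\chi(u)=\max\{-1,\min(u,1)\}$. Let $\mathcal W$ consist of all functions
$$h(t,x)=\sum_{j=1}^J \mathrm I(t\in I_j)\,\chi(m_j+a'x),$$
where $a\in\mathbb R^p$, $m_j\in\mathbb R$, and the $I_j$ are disjoint, possibly empty, intervals. The class of weights is $\mathcal G=\{h,-h^2:h\in\mathcal W\}$. For $g\in\mathcal G$, set
$$\begin{aligned}
\psi_{\gamma,g}(Z)&=\mathrm I(X\in\mathcal X_\gamma)\Big[\Delta\,g(Y,X)\{1-F_\gamma(Y\mid X)\}-\int_0^Yg(t,X)\,F_\gamma(dt\mid X)\Big],\\
v_{\gamma,g}(Z)&=\mathrm I(X\in\mathcal X_\gamma)\Big[\Delta\,g^2(Y,X)\{1-F_\gamma(Y\mid X)\}+\int_0^Yg^2(t,X)\,F_\gamma(dt\mid X)\Big],
\end{aligned}$$
and $o_\gamma(Z)=\mathrm I(X\notin\mathcal X_\gamma)$. We often drop the subscripts.

To interpret these functions, give each subject a twin whose lifetime $T^*$ is drawn from $F_\gamma(\cdot\mid X)$. Score $g(Y,X)$ if the subject is seen to fail first, $-g(T^*,X)$ if the twin fails while the subject is at risk, and zero otherwise. On $\mathcal X_\gamma$, the functions $\psi$ and $v$ are the conditional mean and second moment of this score. In particular, $|\psi|\le1$ and $0\le v\le1$.

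The distance function is
$$\mathcal L(\gamma)=\Big[\max\Big\{P_no_\gamma,\ \sup_{g\in\mathcal G}\Big(P_n\psi_{\gamma,g}-2\sqrt{\delta\,P_nv_{\gamma,g}}\Big)\Big\}-3\delta\Big]_+ ,\qquad \mathcal L(b)=\inf_{b_0,A}\mathcal L(b_0,b,A).$$
Thus each candidate faces the weight least favorable to it, after an allowance for the noise that this weight carries.

The *MD estimator* $\hat\beta$ is any point with $\mathcal L(\hat\beta)<\inf\mathcal L+\delta$. We choose the partial likelihood estimator $\tilde\beta$ whenever it exists and satisfies this inequality. Let $\hat\gamma$ be a candidate with coefficient $\hat\beta$ and $\mathcal L(\hat\gamma)<\inf\mathcal L+\delta$.

*Remark 2.1.* The choice $K=p+\log n$ gives $d=2(p+\log n)\log n$. It makes $e_K(P)=0$ whenever no hazard ratio between two subjects exceeds $ne^p$.

### 2.3 The MD estimator of $\beta$ and its finite-sample properties

We first control the sampling error.

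**Lemma 2.1.** *There is an absolute constant $c_0\ge1$ such that, for every $Q$, with probability at least $1-e^{-d}$, all candidates and all $g\in\mathcal G$ satisfy*
$$|(Q_n-Q)\psi|\vee|(Q_n-Q)v|\le\sqrt{\delta Q_nv}+\delta,\qquad |(Q_n-Q)o|\le\sqrt{\delta Q_no}+\delta. \tag{2.1}$$

*Proof.* We use Theorem 6 of Maurer and Pontil (2009). Suppose that a class of $[0,1]$-valued functions has, on every set of $2n$ points, a $1/n$-net of size at most $\mathcal N$ in the maximum norm. Then, with probability at least $1-\alpha$, every member satisfies
$$Qf-Q_nf\le\sqrt{18V_n(f)u/n}+15u/(n-1),\qquad u=\log(10\mathcal N/\alpha),$$
where $V_n$ is the sample variance. Apply this to $(2\pm f)/4$. For a class bounded by 2 with $\log\mathcal N\le Cd$, we obtain, with probability at least $1-e^{-d}$,
$$|(Q_n-Q)f|\le C\big(\sqrt{d\,Q_nf^2/n}+d/n\big)\quad\text{for all }f. \tag{2.2}$$

We now write $\psi$ and $v$ as averages over such a class. Let $\varphi(u)=\exp(u-e^u)$, which is the density of $\ell(X)+\log A(T^*)$ given $X$. For $\xi\in[0,1)$ and $l\in\mathbb Z$, put $t_l=A^{-1}(e^{l+\xi})$ and
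$$\psi^\xi=\mathrm I(X\in\mathcal X_\gamma)\sum_l\varphi(\ell(X)+l+\xi)\big\{\Delta g(Y,X)\mathrm I(Y\le t_l)-g(t_l,X)\mathrm I(Y>t_l)\big\}.$$
Define $v^\xi$ by squaring the expression in braces. Then $\psi=\int_0^1\psi^\xi d\xi$ and $v=\int_0^1v^\xi d\xi$. Unimodality gives $\sum_l\varphi(u+l)\le1+1/e<2$. Hence both functions are bounded by 2, and both have square at most $2v^\xi$.

Fix $2n$ points $(x_i,y_i,\Delta_i)$ and a mesh $\nu$ equal to a small absolute multiple of $1/n$. The terms with $|l|>K+C\log n$ contribute at most $\nu$ in total, which leaves $O(J)$ indices. Record the following:

1. $\xi$ to within $\nu$, and whether $g=h$ or $g=-h^2$;
2. for each $i$, whether $\ell(x_i)\in[0,K]$ and, if so, its value to within $\nu$;
3. all values $\chi(m_j+a'x_i)$ to within $\nu$;
4. the sets $\{i:y_i\in I_j\}$ and, for each remaining $l$, the set $\{i:y_i\le t_l\}$ and the interval $I_j$, if any, that contains $t_l$.

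A family of $m$ affine functions on $\mathbb R^q$ has at most $(2m+1)^q$ sign patterns. Items 2 and 3 are determined by the signs of at most $n^C$ affine functions of $p+1$ and $p+J$ variables, respectively. Item 4 has at most $n^{CJ}$ values. There are therefore at most $e^{Cd}$ records.

Since $\sup_u\sum_l|\varphi'(u+l)|<\infty$, a record determines $\psi^\xi$, $v^\xi$ and $o$ on the given points to within $C\nu\le1/n$. Thus (2.2) applies to the class of all these functions. Integration over $\xi$ and Jensen's inequality give (2.1). ∎

For $f=v$ or $f=o$, (2.1) implies
$$Q_nf\le2Qf+3\delta,\qquad Qf\le\tfrac32(Q_nf+\delta). \tag{2.3}$$

Given a Cox law $P$ and a candidate $\gamma$, put $r(x)=e^{\beta'x}$ and
$$\rho_t(dx)=q(t,x)\mu(dx),\qquad q(t,x)=\mathrm I(x\in\mathcal X_\gamma)\,G(t\mid x)\,e^{-r(x)\Lambda(t)-w(x)A(t)}.$$
The function $q$ is nonincreasing and right-continuous in $t$. Write $\langle f\rangle=\iint fr\,d\rho_t\,d\Lambda(t)$ and $\langle f\rangle^*=\iint fw\,d\rho_t\,dA(t)$. Conditioning on $X$ gives
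$$P\psi=\langle g\rangle-\langle g\rangle^*,\qquad Pv=\langle g^2\rangle+\langle g^2\rangle^*. \tag{2.4}$$

**Lemma 2.2.** *Suppose (2.1) holds, and let $P$ be any Cox law.*

*(a) $\mathcal L(\beta)\le3\eta$.*

*(b) For every candidate $\gamma$ and $0<s\le1$, the number $\zeta=2\mathcal L(\gamma)+3\epsilon+10\delta/s$ satisfies $Po_\gamma\le\zeta$ and*
$$P\psi_{\gamma,g}\le\zeta+sPv_{\gamma,g}\quad\text{for all }g\in\mathcal G. \tag{2.5}$$

*Proof.* For (a), take $b=\beta$, choose $b_0$ so that $Po=e_K(P)$, and let $A=e^{-b_0}\Lambda$. Then $P\psi=0$ by (2.4). Hence
$$P_n\psi\le2\epsilon+\sqrt{\delta(P_nv+\epsilon)}+\delta\le3\epsilon+\sqrt{\delta P_nv}+2\delta,$$
while $P_no\le2\eta+3\delta$ by (2.3).

For (b), (2.3) shows that $Q_nv$ and $P_nv$ are at most $u=2Pv+2\epsilon+3\delta$. By (2.1) and the definition of $\mathcal L$,
$$P\psi\le P_n\psi+2\epsilon+\sqrt{\delta u}+\delta\le\mathcal L(\gamma)+2\epsilon+4\delta+3\sqrt{\delta u}.$$
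The inequality $3\sqrt{\delta u}\le su/2+9\delta/(2s)$ gives (2.5). Finally, (2.3) gives $Po\le\frac32\{\mathcal L(\gamma)+\epsilon\}+6\delta$. ∎

Inequality (2.5) controls only averages of the difference between two hazards. The fitted baseline may still oscillate, or even be singular with respect to $\Lambda$. The next lemma keeps the fitted coefficient and repairs the baseline.

For $\alpha,\alpha^*\ge0$, define
$$\Phi_s(\alpha,\alpha^*)=\sup_{|u|\le1}\{u(\alpha-\alpha^*)-su^2(\alpha+\alpha^*)\}.$$
This function is convex and positively homogeneous, hence subadditive. With $\theta=|\alpha-\alpha^*|/(\alpha+\alpha^*)$, it equals $(\alpha+\alpha^*)\theta^2/(4s)$ if $\theta\le2s$, and $(\alpha+\alpha^*)(\theta-s)$ otherwise. Therefore
$$\Phi_s\le(\alpha+\alpha^*)\min\{\theta,\theta^2/(4s)\}\le2\Phi_s. \tag{2.6}$$
If $z=\log(\alpha/\alpha^*)$, then $\theta=\tanh(|z|/2)$, so that
$$\min(|z|,2)/3\le\theta\le|z|/2. \tag{2.7}$$

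**Lemma 2.3.** *Let $P$ be any Cox law and $0<s\le1/12$. If a candidate $\gamma$ satisfies (2.5), there is a baseline $B$ with $dB=\dot B\,d\Lambda$ and $\dot B>0$ such that*
$$D:=\int_{\mathcal X_\gamma}\int_0^\infty G\,e^{-(r\Lambda+wB)/4}\,\Phi_s(r,w\dot B)\,d\Lambda\,d\mu\le C(\zeta+1/n).$$

*Proof.* The hypothesis and the conclusion are invariant under a change of time scale, so assume $\Lambda(t)=t$. Let $h\in\mathcal W$. Apply (2.5) first to $-h^2$, using $h^4\le h^2$, and then to $h$. This gives
$$\langle h^2\rangle^*\le2\zeta+2\langle h^2\rangle,\qquad \langle h-3sh^2\rangle-\langle h\rangle^*\le2\zeta. \tag{2.8}$$

*Step 1: a partition of time.* Put $M(t)=\int r\,d\rho_t$ and $N(t)=\int w\,d\rho_t$. The function $M$ is finite for $t>0$, and $\int M\,dt\le1$. The function $N$ is nonincreasing and right-continuous, with $N(0)\le e^K$. Since $w\ge1$ on $\mathcal X_\gamma$, we have $N(t)\le e^{-A(t)}$ whenever $A(t)\ge1$. Thus $\tau=\inf\{t:N(t)\le1/n\}$ satisfies $N(\tau)\le1/n$ and $A(\tau)\le\log n$.

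Cut $(0,\tau)$ at the times $\inf\{t:N(t)\le e^{K-i}\}$, $i\ge1$, and at the times $A^{-1}(e^{i-K})$, $i\ge0$. This produces at most $J$ intervals $I_j=(t_{j-1},t_j)$, and none if $\tau=0$. They satisfy
$$N(t)\le N(t_{j-1})\le eN(t)\quad(t\in I_j),\qquad A(t_j)\le e^{-K}+eA(t_{j-1}). \tag{2.9}$$

*Step 2: a random weight that eliminates $A$.* For each $j$, draw $X_j$ from $w\,d\rho_{t_{j-1}}/N(t_{j-1})$ and, independently, two uniform variables $V_j,V_j^*$ on $(0,1)$. Let
$$I_j^*=\Big\{t\in I_j:\ V_j\le\frac{q(t,X_j)}{q(t_{j-1},X_j)},\ \ V_j^*\le\frac{N(t_{j-1})}{eN(t)}\Big\}.$$
Both ratios lie in $[0,1]$ and are monotone in $t$. Hence $I_j^*$ is an interval, and
$$\mathbb P(X_j\in dy,\ t\in I_j^*)=\frac{w(y)\rho_t(dy)}{eN(t)},\qquad t\in I_j.$$

Let $\kappa(x,y)=\chi\{(\beta-b)'(x-y)/(18s)\}$. The random function $h(t,x)=\sum_j\mathrm I(t\in I_j^*)\kappa(x,X_j)$ belongs to $\mathcal W$. Since $\kappa$ is antisymmetric,
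$$\mathbb E\langle h\rangle^*=\int_0^\tau\frac{dA(t)}{eN(t)}\iint\kappa(x,y)w(x)w(y)\,\rho_t(dx)\rho_t(dy)=0.$$
Put $\alpha=r(x)w(y)$ and $\alpha^*=w(x)r(y)$. Taking expectations in (2.8) and symmetrizing in $(x,y)$ yields
$$\int_0^\tau\frac{dt}{2eN(t)}\iint\{\kappa(\alpha-\alpha^*)-3s\kappa^2(\alpha+\alpha^*)\}\,\rho_t(dx)\rho_t(dy)\le2\zeta .$$

Here $\log(\alpha/\alpha^*)=(\beta-b)'(x-y)$, so $\kappa$ has the sign of $\alpha-\alpha^*$. By (2.7) and $18s\le2$,
$$\min\{1,\theta/(9s)\}\le|\kappa|\le\theta/(6s).$$
The integrand is therefore at least $\frac12(\alpha+\alpha^*)\min\{\theta,\theta^2/(9s)\}$, which is at least $\Phi_s(\alpha,\alpha^*)/5$ by (2.6). Convexity and homogeneity give
$$\int\Phi_s(\alpha,\alpha^*)\,\rho_t(dy)\ge\Phi_s\big(r(x)N(t),\,w(x)M(t)\big).$$
We conclude that
$$\int_0^\tau\!\!\int\Phi_s(r,wM/N)\,d\rho_t\,dt\le20e\zeta. \tag{2.10}$$

*Step 3: a baseline that keeps up with $A$.* Call $I_j$ *heavy* if $\int_{I_j}N\,dA>4\int_{I_j}M\,dt$. The indicator of the union of the heavy intervals belongs to $\mathcal W$. The first inequality in (2.8) then gives
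$$\sum_{I_j\ \rm heavy}\int_{I_j}N\,dA\le4\zeta. \tag{2.11}$$

Let $a_j=A(t_j)-A(t_{j-1})$. Define a baseline $B_1$ by its density: $\dot B_1=1$ after $\tau$, and
$$\dot B_1=\frac MN+\mathrm I(I_j\text{ heavy})\,\frac{a_j}{t_j-t_{j-1}}\quad\text{on }I_j.$$
By subadditivity, the second term adds to the integral in (2.10) at most $N(t_{j-1})a_j\le e\int_{I_j}N\,dA$ for each heavy interval. By (2.11),
$$\int_0^\tau\!\!\int\Phi_s(r,w\dot B_1)\,d\rho_t\,dt\le24e\zeta. \tag{2.12}$$

On a heavy interval, $B_1$ increases by at least $a_j$. On any other interval, it increases by at least
$$\frac{\int_{I_j}M\,dt}{N(t_{j-1})}\ge\frac{\int_{I_j}N\,dA}{4N(t_{j-1})}\ge\frac{a_j}{4e}.$$
Thus $A(t_j)\le4eB_1(t_j)$ for all $j$. By (2.9) and $4e^2<30$, we get $A\le e^{-K}+30B_1$ on $[0,\tau]$. Since $w\le e^K$ on $\mathcal X_\gamma$,
$$G(t\mid x)\,e^{-30\{rt+wB_1(t)\}}\le e\,q(t,x),\qquad t\le\tau,\ x\in\mathcal X_\gamma. \tag{2.13}$$
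It follows that
$$\int_{\mathcal X_\gamma}\int_0^\infty G\,e^{-30(rt+wB_1)}\,\Phi_s(r,w\dot B_1)\,dt\,d\mu\le24e^2\zeta+1/n. \tag{2.14}$$
Indeed, (2.12) and (2.13) bound the part before $\tau$. After $\tau$, use $\Phi_s\le r+w\dot B_1$ and the monotonicity of $G$, and integrate in $t$. By (2.13), that part is at most $(e/30)\rho_\tau(\mathbb R^p)\le N(\tau)\le1/n$.

*Step 4: dilation of time.* Let $B(t)=120B_1(t/120)$, and substitute $t=120u$ in the definition of $D$. The exponent becomes $-30\{ru+wB_1(u)\}$, the density becomes $\dot B_1(u)$, and $G(120u\mid x)\le G(u\mid x)$. Hence $D$ is at most 120 times the left side of (2.14). ∎

We next translate the bound on $D$ into a statement about distributions and a statement about coefficients. For $0<s\le1$, let $\phi_s(z)=\min(1,|z|,z^2/s)$ and
$$\mathcal R_s(b)=\inf_m\ \mathbb E_P\Big[\Delta\,\phi_s\big\{(b-\beta)'X-m(Y)\big\}\Big],$$
where $m$ ranges over measurable functions. This loss measures the error in the log hazard ratios among subjects who fail at the same time. If $|(b-\beta)'X|\le1/2$ almost surely, then $\mathcal R_1(b)=(b-\beta)'\mathcal I(b-\beta)$, where
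$$\mathcal I=\mathbb E_P\{\Delta\operatorname{Var}(X\mid Y,\Delta=1)\}$$
is the efficient information of the Cox model.

**Lemma 2.4.** *In the setting of Lemma 2.3, let $\bar D=D+Po_\gamma$ and $P^*=P_{b,\,e^{b_0}B,\,\Gamma}$.*

*(a) Some law $R$ satisfies $\mathrm{TV}(P,R)\le2\bar D$ and $\mathrm H^2(R,P^*)\le2s\bar D$.*

*(b) $\mathcal R_s(b)\le73\bar D$.*

*Proof.* Again take $\Lambda(t)=t$. Given $X=x$, the hazards under $P$ and $P^*$ are $\alpha=r(x)$ and $\alpha^*=w(x)\dot B(t)$.

(a) We modify both experiments by sometimes discarding the subject. A subject with $x\notin\mathcal X_\gamma$ is discarded at once. For other subjects, nothing changes at times where $\theta\le2s$. At times where $\theta>2s$, both experiments use the failure rate $\alpha\wedge\alpha^*$ and discard a subject at risk at rate $|\alpha-\alpha^*|$. Call the resulting laws $\bar P$ and $\bar P^*$. They live on the sample space with one added point $\dagger$ for a discarded subject.

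Neither modification lowers the total event rate or raises the failure rate. Hence $\bar P\le P$ and $\bar P^*\le P^*$ away from $\dagger$. Both total rates are at least $(\alpha+\alpha^*)/4$, so the associated survival functions $\bar S$ and $\bar S^*$ are at most $e^{-(rt+wB)/4}$. Where $\theta>2s$, we have $|\alpha-\alpha^*|\le2\Phi_s$. Therefore $\bar P(\dagger)\le Po_\gamma+2D$.

Given $X=x\in\mathcal X_\gamma$ and $U=u$, the squared Hellinger distance between the two laws of the time and type of the first event is
$$\frac12\int_0^u\sqrt{\bar S\bar S^*}\,\big(\sqrt\alpha-\sqrt{\alpha^*}\big)^2\,\mathrm I(\theta\le2s)\,dt.$$
To see this, write $1-\sqrt{\bar S\bar S^*}(u)$ as the integral of its derivative and subtract the affinity of the event densities. Where $\theta\le2s$, we have $(\sqrt\alpha-\sqrt{\alpha^*})^2\le(\alpha+\alpha^*)\theta^2=4s\Phi_s$. Integration over $\Gamma$ and the data processing inequality give $\mathrm H^2(\bar P,\bar P^*)\le2sD$.

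The law $P^*$ is obtained from $\bar P^*$ by redistributing the mass at $\dagger$ according to some probability law. Apply the same Markov kernel to $\bar P$, and call the result $R$. Then $\mathrm{TV}(P,R)\le\bar P(\dagger)$ and $\mathrm H^2(R,P^*)\le2sD$.

(b) Take $m=-b_0-\log\dot B$, so that the argument of $\phi_s$ is $\log(\alpha^*/\alpha)$. By (2.6) and (2.7), $r\phi_s\le72\Phi_s$. Put $\alpha^\circ=\alpha^*\mathrm I(\alpha^*>3r)$ and $W(t)=\exp(-\frac14\int_0^t\alpha^\circ)$. Then $\alpha^\circ\le3\Phi_s$. Also, $\alpha^*\le3r+\alpha^\circ$ gives $e^{-rt}W\le e^{-(rt+wB)/4}$.

Since $1-W(t)=\frac14\int_0^t\alpha^\circ W$ and $G$ is nonincreasing, Fubini's theorem gives
$$\int_0^\infty Ge^{-rt}r(1-W)\,dt\le\frac14\int_0^\infty Ge^{-rt}W\alpha^\circ\,dt.$$
Using $\phi_s\le W\phi_s+1-W$, we obtain
$$\int_0^\infty Ge^{-rt}r\phi_s\,dt\le\int_0^\infty Ge^{-rt}W\Big(r\phi_s+\frac{\alpha^\circ}4\Big)dt\le73\int_0^\infty Ge^{-(rt+wB)/4}\Phi_s\,dt.$$
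Integrate over $\mathcal X_\gamma$. Its complement contributes at most $Po_\gamma$ to the loss. ∎

We can now state the main result.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every law $Q$, with probability at least $1-e^{-d}$, the following hold simultaneously for all $k$, all replacements of $k$ observations, and all Cox laws $P=P_{\beta,\Lambda,\Gamma}$.*

*(a) There are a baseline $\Lambda^*$ and a law $R$ such that*
$$\mathrm{TV}(P,R)\le C\eta,\qquad \mathrm H^2\big(R,\,P_{\hat\beta,\Lambda^*,\Gamma}\big)\le C\,\frac dn .$$

*(b) For all $0<s\le1$,*
$$\mathcal R_s(\hat\beta)\le C\Big(\eta+\frac d{ns}\Big).$$

*Proof.* Work on the event (2.1). By Lemma 2.2(a), $\mathcal L(\hat\gamma)\le3\eta+\delta$. For each $s\le1/12$, Lemmas 2.2(b) and 2.3 applied to $\hat\gamma$ give $\bar D\le C(\eta+\delta/s)$. Lemma 2.4(b) proves (b) for these $s$. For larger $s$, use $\phi_s\le\phi_{1/12}$.

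For (a), choose $s=\delta/\{12(\eta+\delta)\}$. Lemma 2.4(a) gives a law $R_0$ with $\mathrm{TV}(P,R_0)\le C(\eta+\delta)$ and $\mathrm H^2(R_0,P^*)\le C\delta$. If $\eta\ge\delta$, take $R=R_0$. Otherwise take $R=P$, since in that case
$$\mathrm H(P,P^*)\le\mathrm{TV}(P,R_0)^{1/2}+\mathrm H(R_0,P^*)\le C\sqrt\delta.\qquad∎$$

*Remark 2.2.* Part (a) measures contamination in total variation and sampling error in Hellinger distance. With $P^*=P_{\hat\beta,\Lambda^*,\Gamma}$, it implies both $\mathrm{TV}(P,P^*)\le C(\eta+\sqrt{d/n})$ and $\mathrm H^2(P,P^*)\le C(\eta+d/n)$. Section 3.1 shows that it is sharper than either. The baseline $\Lambda^*$ depends on $P$ and is not an estimator.

For the total variation bound, $K$ can be chosen from the data. Indicate dependence on $K$ by a subscript, and let $\hat K$ minimize $\mathcal L_K(\hat\gamma_K)+\sqrt{\delta_K}$ over $K\in\{1,\dots,n\}$.

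**Theorem 2.2.** *For every $Q$, with probability at least $1-n^{-p}$, for all replacements of $k$ observations and all Cox laws $P=P_{\beta,\Lambda,\Gamma}$,*
$$\inf_{\Lambda^*}\mathrm{TV}\big(Q,P_{\hat\beta_{\hat K},\Lambda^*,\Gamma}\big)\le C\Big[\mathrm{TV}(Q,P)+\frac kn+\min_{K\in\{1,\dots,n\}}\Big\{e_K(P)+\sqrt{\frac{d_K}n}\Big\}\Big].$$

*Proof.* Since $\sum_Ke^{-d_K}\le n^{-p}$, we may assume (2.1) for all $K$. Let $\lambda=\mathcal L_{\hat K}(\hat\gamma_{\hat K})+\sqrt{\delta_{\hat K}}$. For each $K$ with $\delta_K\le1$, Lemma 2.2(a) gives
$$\lambda\le3\{\epsilon+e_K(P)\}+2\sqrt{\delta_K}.$$
Since $\mathrm{TV}\le1$, the other values of $K$ and the case $\lambda>1$ need no further argument. Apply Lemmas 2.2(b), 2.3 and 2.4(a) at level $\hat K$, with $s=\sqrt{\delta_{\hat K}}/12$. They give $\bar D\le C(\lambda+\epsilon)$ and
$$\mathrm{TV}(P,P^*)\le2\bar D+2\sqrt{s\bar D}\le C(\lambda+\epsilon).$$
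The triangle inequality completes the proof. ∎

### 2.4 Asymptotic variance

We return to $\hat\beta$ and show that its protection costs nothing asymptotically at the model.

**Theorem 2.3.** *Let $Q=P$ be a fixed Cox law with bounded predictors, let $k=0$, and let $K=K_n\to\infty$. If $\tilde\beta-\beta=O_p(n^{-1/2})$, then $\mathbb P(\hat\beta=\tilde\beta)\to1$.*

*Proof.* Work on the event (2.1). For $\|b-\beta\|\le1$, take $\gamma=(K/2,\,b,\,e^{-K/2}\Lambda)$. For large $n$, all these candidates have $P_no_\gamma=0$ almost surely. Put $r_b=e^{b'x}$. By (2.4) and the Cauchy–Schwarz inequality,
$$(P\psi)^2\le Pv\iint\frac{(r-r_b)^2}{r+r_b}\,e^{-(r+r_b)\Lambda}\,d\Lambda\,d\mu\le\frac{Pv}4\int\{(b-\beta)'x\}^2\mu(dx).$$
Suppose the last integral is at most $2\delta$. Then (2.3) gives $P\psi\le\sqrt{\delta P_nv}+\delta$, and (2.1) gives $P_n\psi\le2\sqrt{\delta P_nv}+2\delta$ for all $g$. Hence $\mathcal L(b)=0$. Since $n\delta\to\infty$, this applies to $b=\tilde\beta$ with probability tending to one. ∎

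Consequently, $\hat\beta$ inherits the classical limit $\sqrt n(\tilde\beta-\beta)\Rightarrow N(0,\mathcal I^{-1})$ of Andersen and Gill (1982) whenever that limit holds in this setting. The variance $\mathcal I^{-1}$ is the semiparametric efficiency bound of Begun et al. (1983).

### 2.5 Robustness

Let $|\cdot|$ be any seminorm on $\mathbb R^p$. The local modulus at $P=P_{\beta,\Lambda,\Gamma}$ is
$$\omega_P(u_1,u_2)=\sup\big\{|b-\beta|:\ \mathrm{TV}(P,R)\le u_1,\ \mathrm H^2(R,P_{b,\Lambda^*,\Gamma})\le u_2\text{ for some }R,\Lambda^*\big\},$$
where $b$ ranges over all of $\mathbb R^p$. Part (b) below is the standard two-point argument of Le Cam, combined with that of Donoho and Liu (1988).

**Theorem 2.4.** *(a) On the event of Theorem 2.1, $|\hat\beta-\beta|\le\omega_P(C\eta,\,Cd/n)$ for every Cox law and every seminorm.*

*(b) Fix a Cox law $P$, a level $\epsilon\ge0$ and $0\le u<\omega_P(\epsilon,1/(8n))$. There are a law $Q$ with $\mathrm{TV}(Q,P)\le\epsilon$ and a Cox law $P^*=P_{b,\Lambda^*,\Gamma}$ such that every estimator $\check\beta$ satisfies*
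$$\max\big\{Q^n(|\check\beta-\beta|>u/2),\ (P^*)^n(|\check\beta-b|>u/2)\big\}\ge1/4.$$

*Proof.* Part (a) restates Theorem 2.1(a). For (b), choose $b$, $\Lambda^*$ and $R$ in the definition of the modulus with $|b-\beta|>u$, and put $Q=R$. Then $\mathrm{TV}(Q^n,(P^*)^n)\le\sqrt{2n}\,\mathrm H(Q,P^*)\le1/2$. The two error events cover the sample space, so their probabilities sum to at least $1/2$. ∎

When $e_K(P)=0$, the two bounds differ by an absolute factor in the contamination level and by a factor of order $d$ in the sample size. The lower bound applies even to estimators that know $\Gamma$ and $\epsilon$.

The same comparison holds for breakdown. Let
$$\epsilon^*(P)=\lim_{u\to\infty}\inf\big\{\mathrm{TV}(P,P_{b,\Lambda^*,\Gamma}):|b-\beta|\ge u,\ \Lambda^*\text{ a baseline}\big\}.$$
If $\epsilon>\epsilon^*(P)$, part (b) holds for every $u$, so no estimator has a bounded error. If $C(\eta+\sqrt{d/n})<\epsilon^*(P)$, Remark 2.2 confines $\hat\beta$ to a bounded distance from $\beta$, whatever the adversary does.

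An explicit error bound is also available. For a norm $|\cdot|$, define
$$\pi=\inf_{a\ne0}\ \inf_m\ P\big(\Delta=1,\ |a'X-m(Y)|\ge|a|\big).$$

**Corollary 2.1.** *On the event of Theorem 2.1, if $\pi>0$, then*
$$\min(1,|\hat\beta-\beta|)\le C\Big(\frac\eta\pi+\sqrt{\frac d{n\pi}}\Big).$$

*Proof.* Let $u$ be the left side, and assume $u>0$. Then $\mathcal R_u(\hat\beta)\ge\pi u$. Theorem 2.1(b) with $s=u$ gives $\pi u\le C\{\eta+d/(nu)\}$. Solving for $u$ proves the claim. ∎

## 3 Studies of particular designs

### 3.1 Two explicit error bounds

*Two samples.* Let $X\in\{0,1\}$ and $|\beta|\le K$. The group sizes and the two censoring distributions are arbitrary. Let $f_x$ be the density of $P(X=x,\Delta=1,Y\in dt)$ with respect to $d\Lambda$, and suppose that the overlap $O=\int\min(f_0,f_1)\,d\Lambda$ is positive. With half the absolute value as the norm, $\pi\ge O$. Corollary 2.1 gives
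$$\min(1,|\hat\beta-\beta|)\le C\Big(\frac\epsilon O+\sqrt{\frac d{nO}}\Big). \tag{3.1}$$

Apart from the factor $\sqrt d$, this is optimal in every such study. For $0<u\le1$, take $b=\beta+u$. Let $d\Lambda^*=d\Lambda$ where $f_1\le f_0$, and $d\Lambda^*=e^{-u}d\Lambda$ elsewhere. At each time, only the group with the smaller $f_x$ has its hazard changed, by a factor $e^{\pm u}$. Coupling the failure processes gives $\mathrm{TV}(P,P^*)\le2uO$, and the Kullback–Leibler divergence is at most $(e^u-1-u)O\le u^2O$. Hence
$$\omega_P\big(\epsilon,1/(8n)\big)\ge C^{-1}\min\big\{1,\ \epsilon/O+(nO)^{-1/2}\big\}.$$

The same alternatives show what is lost by using one metric alone. The Hellinger bound in Remark 2.2 permits an error of order $\sqrt{\epsilon/O}$, and the total variation bound permits one of order $\sqrt{d/n}/O$. Each can be much larger than the corresponding term of (3.1).

*Gaussian predictors with a strong effect.* Let $X\sim N(0,I_p)$, with no censoring, and let $\sigma=\|\beta\|>0$. Write $a_\parallel$ and $a_\perp$ for the components of $a$ along and orthogonal to $\beta$.

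The pair $(\beta'X,\log\Lambda(Y))$ has density $f(u,y)$ equal to the $N(0,\sigma^2)$ density at $u$ times $\varphi(u+y)$. Therefore
$$\int\sup_uf(u,y)\,dy\le\iint|\partial_uf|\le C(1+1/\sigma).$$
It follows that $P(|\beta'X/\sigma-m(Y)|<t)\le Ct(1+\sigma)$ for every $m$. The component $X_\perp$ is standard normal and independent of this pair. Hence $\pi\ge1/2$ for a small absolute multiple of the norm $\max\{\|a_\perp\|,\|a_\parallel\|/(1+\sigma)\}$.

If $K\ge\sigma\sqrt{8\log n}$, then $e_K(P)\le2/n$. When $\epsilon+\sqrt{d/n}$ is below an absolute constant, Corollary 2.1 gives
$$\|(\hat\beta-\beta)_\perp\|+\frac{\|(\hat\beta-\beta)_\parallel\|}{1+\|\beta\|}\le C\Big(\epsilon+\sqrt{\frac dn}\Big).$$
The contamination term is linear in $\epsilon$, with a constant free of the dimension and of $\beta$.

### 3.2 A design that is difficult for every estimator

The term $p$ in $d$ is expected, since $n\mathcal R_1$ of an efficient estimator converges in law to $\chi^2_p$. The term $K$ is the price of the unknown baseline. Subjects with very different risks fail in separate periods, and each period brings an incidental parameter of the kind studied by Neyman and Scott (1948).

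**Theorem 3.1.** *For every $C_0\ge1$ there are $c,K_0>0$ with the following property. Let $p=2$ and $K_0\le K\le n$. There is an integer $k$ such that, for every estimator $\check\beta$, some Cox law $P$ with $e_K(P)=0$ and some randomized replacement of at most $k$ observations from $Q=P$ give*
$$\mathbb P\Big(\mathcal R_1(\check\beta)\ge C_0\frac kn+c\frac Kn\Big)\ge\frac14.$$

*Proof.* Let $0<a<1/2$ be chosen below. Put $L=\log(8/a)$, $M=\lfloor K/L\rfloor$ and $k=\lfloor16a^2M\rfloor$. We compare the coefficients $\beta=(L,\vartheta)'$ with $\vartheta\in\{0,\log2\}$.

A subject falls in each of the strata $j=1,\dots,M$ with probability $a/n$. Otherwise it is *blank*, meaning that $X=0$ and $U=0$. In stratum $j$, let $U=j$ and $X=(M-j,X_2)'$ with $X_2\in\{0,1\}$. Thus $0\le\beta'X\le K$. The baseline hazard is $\lambda_je^{-L(M-j)}$ on $(j-1,j]$, and 1 after time $M$.

The types of the strata are drawn independently:

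- With probability $2/3$, stratum $j$ is *mixed*. Then $\lambda_j=1$ and $X_2$ is a fair coin.
- With probability $1/3$, all its subjects have $X_2=1$. Then $\lambda_j=2$ if $\vartheta=0$, and $\lambda_j=1/2$ if $\vartheta=\log2$.

For one subject in stratum $j$, consider the pair formed by $X_2$ and its hazard on $(j-1,j]$. After averaging over the type, this pair is uniform on $\{(0,1),(1,1),(1,2)\}$ under both values of $\vartheta$. The subject fails before time $j-1$ with probability at most $\sum_{i\ge1}4e^{-Li}\le a$.

Modify the sample as follows. Make blank every subject that shares a stratum with another. For each remaining subject that fails before its own period, redraw its lifetime conditionally on $X$ and on survival to the start of that period. After averaging over the types, the modified sample has the same law under both values of $\vartheta$. Under one of them, therefore, the estimator applied to this sample satisfies
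$$|\check\beta_2-\vartheta|\ge(\log2)/2 \tag{3.2}$$
with probability at least $1/2$.

The expected number of changed records is at most $2a^2M$. By Markov's inequality, it exceeds $k$ with probability at most $1/8$. The adversary makes the changes only when at most $k$ are needed. If $K_0$ is large, at least $M/2$ strata are mixed with probability at least $7/8$. Hence some fixed assignment of types has at least $M/2$ mixed strata and gives (3.2) with probability at least $1/4$.

In a mixed stratum $j$, the density of an observed failure on $(j-1,j)$ is at least $a/(4e^2n)$ for each value of $X_2$. Under (3.2), whatever $m(t)$ is, one of these two values incurs a loss $\phi_1\ge\{(\log2)/4\}^2$. Thus $\mathcal R_1(\check\beta)\ge c_1aM/n$ for an absolute constant $0<c_1<1$.

Choose $a=c_1/(32C_0)$. Then $C_0k/n\le c_1aM/(2n)$. Since $M\ge K/(2L)$, the theorem follows with $c=c_1a/(4L)$. ∎

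## 4 Conclusion

We have extended the MD method from exponential regression to the Cox model with an unknown baseline and predictor-dependent censoring. One estimator is efficient at the model and attains the local modulus of each study, up to an absolute factor in the contamination level and a factor of order $d$ in the sample size. The linear dependence of the risk bound on $K$ is necessary.

The results have limits. The absolute constants are large, and we have not shown that the logarithms in $d$ are needed. The estimator solves a nonconvex problem, for which we give no efficient algorithm. Finally, Lemma 2.3 uses the fact that risk sets only shrink, so delayed entry and time-dependent predictors are not covered.
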